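# Two Matched Moments Suffice: A Tight Master Theorem for Quantum Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

For a $d$-dimensional state $\rho$, let $\mathcal L_\phi(\rho)=\operatorname{tr}(\phi(d\rho))/d$. Wang's master theorem shows that $\mathcal L_\phi$ is hard to estimate when $\phi$ separates two distributions with $\Omega(\log d)$ equal moments. Its query bounds are square roots of sample bounds.

We prove a master theorem directly in the purified query model. It needs only **two** equal moments, and its bound grows as the error $\varepsilon$ shrinks. Every continuous $\phi$ other than a polynomial of degree at most two requires $\Omega_\phi(d/\sqrt\varepsilon)$ queries. A converse theorem shows that this rate is optimal.

This gives polynomially stronger lower bounds for Rényi entropy of every order $\alpha>1$, $\alpha\neq2$, which sample-to-query lifting cannot provide. It also determines, up to constant factors, the query complexity of von Neumann entropy and of all Rényi entropies of order below two.

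## 1 Introduction

Entropies, and distances to the maximally mixed state, are simple functions of quantities of the form
$$\mathcal L_\phi(\rho)=\frac1d\operatorname{tr}\phi(d\rho).$$
Wang [Wan26] gave one lower-bound theorem for all of them. For samples, it is tight in central cases [CGW26, BST26]. For queries to a unitary that prepares a purification of $\rho$, it is applied through sample-to-query lifting [WZ25, TWZ25]. We show that this second step can lose polynomial factors, and we replace it by a direct argument.

**Roadmap.** Sections 3 and 4 prove the new master theorem. Section 5 proves its converse, and Section 6 derives the applications.

### 1.1 Master theorem

For distributions $\nu_0,\nu_1$ on an interval $I$, write
$$g_\phi=\big|\mathbb E_{\nu_0}\phi-\mathbb E_{\nu_1}\phi\big|,\qquad M=\sup_{x\in I}|x-1|.$$
Suppose that their first $\Omega(\log d)$ moments agree. Under further size conditions, [Wan26, Theorem 4.2] shows that error $g_\phi/24$ costs $\Omega(d^2/M^2)$ samples, and therefore $\Omega(d/M)$ queries.

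**Theorem 1.1** (Master theorem, simplified Theorem 4.1). *Let $\phi$ be continuous and $M\le1/2$. If the first two moments of $\nu_0$ and $\nu_1$ agree, then estimating $\mathcal L_\phi$ to error $\varepsilon\le c_0g_\phi$ requires*
$$\Omega\left(\frac dM\sqrt{\frac{g_\phi}{\varepsilon}}\right)$$
*queries, where $c_0>0$ is universal.*

The number of moments drops from $\Omega(\log d)$ to two, and the factor $\sqrt{g_\phi/\varepsilon}$ is new. The full theorem allows any interval $[a_0,b_0]$ with $0<a_0<b_0\le3a_0$. Wang allows wider intervals, but these suffice for every problem for which [Wan26] states a query bound.

The dependence on $d$ and $\varepsilon$ is optimal.

**Theorem 1.2** (Converse, simplified Theorem 5.3). *If $\phi$ is $C^3$ and compactly supported, then $O_\phi(d/\sqrt\varepsilon+1/\varepsilon)$ queries suffice. Hence every nonzero such $\phi$ has query complexity $\Theta_\phi(d/\sqrt\varepsilon)$ for large $d$ and $d^{-2}\le\varepsilon\le\varepsilon_\phi$.*

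### 1.2 Applications

Here $\alpha$ is fixed, $d$ is sufficiently large, and $\varepsilon$ is below a constant that depends only on $\alpha$.

**Rényi entropy.** Put $H_\alpha=d^{|1-1/\alpha|/2}/\varepsilon$. For non-integer $\alpha>1$, the best earlier lower bound is $\widetilde\Omega(d/\varepsilon^{1/(2\alpha)}+H_\alpha)$ [Wan26]. For integer $\alpha\ge3$, it is $\Omega(d^{1-1/\alpha}/\varepsilon^{1/\alpha}+H_\alpha)$ [AISW20, CWZ25]. The best upper bounds are $\widetilde O(d/\varepsilon)$ for $1<\alpha\le3$ [HLZ+26] and $\widetilde O(d^{1/2+1/(2\alpha)}/\varepsilon^{\max\{1,1/(2\alpha)\}})$ for $\alpha<1$ [XGWL26]. These match, up to logarithms, only for $\alpha\le1/2$.

**Theorem 1.3.** *The query complexity of the Rényi entropy of order $\alpha$ is*

- *$\Omega(d/\sqrt\varepsilon+H_\alpha)$ for every $\alpha>1$ with $\alpha\ne2$;*
- *$\Theta(d/\sqrt\varepsilon+H_\alpha)$ for $1<\alpha<2$;*
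- *$\Theta(d^{1/2+1/(2\alpha)}/\varepsilon^{1/(2\alpha)}+H_\alpha)$ for $0<\alpha<1$.*

At $\alpha=3$ and constant error, the lower bound rises from $d^{2/3}$ to $d$, matching [HLZ+26]. Lifting cannot prove the first item, because the square roots of the sample upper bounds in [AISW20, CW26] can be polynomially smaller.

**Von Neumann entropy.** The earlier bounds are $\widetilde O(d/\varepsilon)$ [HLZ+26] and $\Omega\big(\frac{d}{\sqrt\varepsilon\log d+\varepsilon\log^2d}+\frac{\log d}\varepsilon\big)$ [Wan26].

**Theorem 1.4.** *The query complexity of von Neumann entropy is $\Theta(d/\sqrt\varepsilon+\log(d)/\varepsilon)$.*

So the logarithmic savings available with samples disappear with queries. The theorem also shows that the rate $\widetilde\Theta(\sqrt d/\varepsilon)$ for Shannon entropy, quoted in [XGWL26], cannot persist for $\varepsilon\le d^{-1-\Omega(1)}$.

**Tsallis entropy.** The bounds of [Wan26] are matched up to logarithms for $\alpha\le1/2$ [XGWL26], and for $1<\alpha<2$ in unrestricted dimension [HLZ+26]. In the other cases below, these two papers give $\widetilde O(d^{2-\alpha}/\varepsilon)$.

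**Theorem 1.5.** *The query complexity of the Tsallis entropy of order $\alpha$ is*

- *$\Theta(d^{1/2+1/(2\alpha)}/\varepsilon^{1/(2\alpha)}+d^{1-\alpha}/\varepsilon)$ for $0<\alpha<1$;*
- *$\Theta(d^{(3-\alpha)/2}/\sqrt\varepsilon+1/\varepsilon)$ for $1<\alpha<2$ when $\varepsilon d^{\alpha-1}$ is below a small constant, and $\Omega(\varepsilon^{-1/(\alpha-1)})$ for all larger $d$.*

**Closeness and spectrum estimation.** For trace distance and fidelity, [Wan26] gives $\Omega\big(\frac d{\varepsilon\log d+\varepsilon^2\log^2d}\big)$. For trace distance, $\widetilde O(d/\varepsilon)$ queries suffice [Pat26].

**Theorem 1.6.** *Estimating $\mathrm T(\rho,\mathbb I/d)$, or the spectrum of $\rho$ in total variation, requires $\Omega(d/\varepsilon)$ queries. Estimating $\mathrm F(\rho,\mathbb I/d)$ takes $\Theta(d/\varepsilon)$ queries.*

We do not improve the sample bounds or the rank-testing results of [Wan26]. For Rényi orders $\alpha>2$ we prove only the lower bound. Our upper bounds count queries and make no claim about running time.

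### 1.3 Techniques

**Step 1: A circle of spectra.** Three eigenvalues of equal multiplicity can move on a circle while trace and purity stay fixed. We use Haar-random eigenvectors and a Haar-random purification. We show that the acceptance probability of a $T$-query algorithm changes along this circle at rate $O(T^2/d^2)$.

**Step 2: Two commutator identities.** Suitable combinations $Z$ of generators of the two unitary groups differentiate the purification and annihilate its complex conjugate. We commute an operator quadratic in $Z$, and then a cubic one, through the algorithm. Together they show that the gradient of the acceptance probability is nearly an affine function of the eigenvalue. An affine gradient is orthogonal to the circle.

**Step 3: Truncation.** The generators are unbounded. We truncate them with a resolvent and control the error by a potential function on irreducible representations. This makes the estimate valid for all $T$, and hence for all small $\varepsilon$.

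**Step 4: The converse.** We write $\mathcal L_\phi(\rho)$ into a phase while building a Gaussian sketch of functions of $\rho$. Gaussian integration by parts turns this into a feasible solution of the dual adversary bound.

### 1.4 Related work

Haar-random moment-matched spectra and dilution by a fixed state come from [Wan26]. Related sample lower bounds appear in [FOW26]. Kayal, Magniez, Sen and Szabó [KMSS26] combine moment matching with a continuous hybrid argument for quantum queries to classical inputs. Their exponents approach the limiting value only as the number of moments grows.

Our commutator argument is an infinitesimal form of the adversary method for unitary oracles [Bel15], and it uses symmetry in the spirit of [AMRR11]. The converse relies on the catalyst construction of Belovs and Yolcu [BY23]. A search over the size of $\operatorname{tr}\rho^\alpha$, as in Section 6, is also used in [XGWL26].

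## 2 Preliminaries

A query is a possibly controlled call to $O$ or $O^\dagger$, where $O|0\rangle$ purifies $\rho$. An estimator must have additive error at most $\varepsilon$ with probability at least $2/3$, for every such $O$. Our lower bounds use an environment of dimension $d+1$. Our upper bounds allow any finite environment.

We write $\lesssim$ for inequality up to a constant. The constant is universal in Sections 2 and 3 and in Theorem 4.1.

A *2-moment matching* is a pair of probability distributions with equal first and second moments. Let $E_2(\phi,I)$ be the uniform distance on $I$ from $\phi$ to the polynomials of degree at most two.

**Lemma 2.1.** *Let $\phi$ be continuous on a compact interval $I$.*

1. *([WY16, Appendix E]) The maximum of $g_\phi$ over 2-moment matchings on $I$ is $2E_2(\phi,I)$.*
2. *(Whitney [Whi57]) There is $[y,y+3h]\subseteq I$ with*
$$|\phi(y+3h)-3\phi(y+2h)+3\phi(y+h)-\phi(y)|\gtrsim E_2(\phi,I).$$

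## 3 Haar-Random Three-Level Encoding

### 3.1 The hard instance

**Definition 3.1.** Fix $D=3m<d$, $0<M\le1/2$, $0<p\le1$, and a state $\varsigma$ on $\mathbb C^{d-D}$. Split $\{1,\dots,D\}$ into blocks $A,B,C$ of size $m$. Set
$$(x_A,x_B,x_C)=\big(1+M\cos(\theta+2\pi j/3)\big)_{j=0,1,2},\qquad \sigma_e=\sigma_P=\sqrt{x_P/D}\quad(e\in P).$$
Let $u_e,v_e$ be the columns of independent Haar unitaries $U,V\in\mathrm U(D)$, and put
$$\psi=\sum_e\sigma_e\,u_e\otimes v_e,\qquad\rho_\theta=\sum_e\sigma_e^2\,u_eu_e^\dagger.$$
The environment is $\mathbb C^D\oplus\mathbb C^{d-D}\oplus\mathbb C$. Let $\psi_0$ purify $\varsigma$ using the second summand, and let the environment part of $|0\rangle$ lie in the third. The oracle is
$$R=\mathbb I-\eta\eta^\dagger,\qquad\eta=|0\rangle-\sqrt p\,\psi-\sqrt{1-p}\,\psi_0 .$$

Since $\eta^\dagger\eta=2$, $R$ is a reflection, and $R|0\rangle$ purifies $p\rho_\theta\oplus(1-p)\varsigma$. Controlled $R$ has the same form with $|1\rangle\otimes\eta$ in place of $\eta$, so we suppress the control.

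**Lemma 3.2** (Three-level encoding). *Let $\mathcal P(\theta)$ be the acceptance probability of a $T$-query algorithm, averaged over $U$ and $V$. With $\tau=1+\sqrt p\,T$,*
$$|\mathcal P'(\theta)|\lesssim\frac{M^2\sqrt p\,T\,\tau}{m^2}.$$

The rest of this section proves the lemma. By continuity we may assume that $x_A,x_B,x_C$ are distinct. The indices $a,b,c$ always range over $A,B,C$, respectively. Note that $\sigma_e\asymp D^{-1/2}$.

### 3.2 Generators and their truncations

Let $\mathcal H$ be the space of polynomials in the entries of $U,\bar U,V,\bar V$, with the Haar $L^2$ inner product. We tensor it with finite-dimensional registers as needed. We regard $u_e$ as the multiplication operator that appends a register in state $u_e$. Thus $u_e^\dagger u_f=\delta_{ef}$ and $\sum_eu_eu_e^\dagger\le\mathbb I$.

A matrix $X=(X_{ef})$ of operators acts on $\mathbb C^D\otimes\mathcal H$, with operator norm $\|X\|$. Write $X^{\mathsf T}=(X_{fe})$, $\operatorname{Tr}X=\sum_eX_{ee}$, $X_{ef}^\dagger=(X_{ef})^\dagger$, and
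$$\|X\Xi\|_F^2=\sum_{e,f}\|X_{ef}\Xi\|^2\le D\|X\|^2\|\Xi\|^2 .$$

Let $\pi$ be right translation in $U$, and let $J_{ef}=\mathrm d\pi(|f\rangle\langle e|)$. These derivations satisfy
$$J_{ef}^\dagger=J_{fe},\qquad[J_{ef},u_g]=\delta_{eg}u_f,\qquad[J_{ef},u_g^\dagger]=-\delta_{fg}u_e^\dagger .$$
Both $J$ and $J^{\mathsf T}$ are Hermitian. Functions of them are well defined, because $\mathcal H$ is a direct sum of finite-dimensional representations. With $z=iD$, define
$$N=(1-J/z)^{-1},\quad G=JN=z(N-1),\quad\tilde u_f=\sum_ku_kN_{kf},\quad\hat u_e=\sum_kN_{ek}u_k^\dagger .$$
Define $J',N',G',\tilde v,\hat v$ in the same way from $V$. Every operator built from $U$ commutes with every operator built from $V$.

**Lemma 3.3.**

1. *$\|N\|\le1$, $\|N^{\mathsf T}\|\le2$, and $\|G\|,\|G^{\mathsf T}\|\le3D$. The maps $(\chi_e)_e\mapsto\sum_e\tilde u_e\chi_e$ and $\chi\mapsto(\hat u_e\chi)_e$ are contractions.*
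2. *If $X$ is a function of $J$, then $[J_{ef},X_{hk}]=\delta_{ek}X_{hf}-\delta_{hf}X_{ek}$. Also $[J_{ef},\tilde u_g]=\delta_{eg}\tilde u_f$.*
3. *$[G_{ef},u_g]=N_{eg}\tilde u_f$, $\;[G_{ef},u_g^\dagger]=-\hat u_eN_{gf}$, and*
$$[G_{hf},G_{eh}]=(GN)_{ef}N_{hh}-N_{ef}(GN)_{hh}.$$

*Proof.* The first identity in (2) is the Lie bracket when $X=J$, and it is preserved by matrix products. The second follows from it. For (3), apply $[G,Y]=N[J,Y]N$ with $Y=u_g$, $u_g^\dagger$ and $G_{hf}$.

In (1), $\|N\|\le1$ is immediate. By (2), $(NJ)^{\mathsf T}=J^{\mathsf T}N^{\mathsf T}-DN^{\mathsf T}+\operatorname{Tr}N$. Transposing $zN-NJ=z$ therefore gives
$$(z+D-J^{\mathsf T})N^{\mathsf T}=z+\operatorname{Tr}N .$$
The first factor has an inverse of norm at most $1/D$, and the right side has norm at most $2D$. Hence $\|N^{\mathsf T}\|\le2$. The other claims follow. ∎

For $e,f$ in different blocks, put
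$$Z_{ef}=\frac{\sigma_eJ'_{ef}-\sigma_fJ_{fe}}{\sigma_e^2-\sigma_f^2}.$$
Substitution gives
$$[Z_{ef},\psi]=u_ev_f,\qquad[Z_{ef},\psi^\dagger]=0,\tag{1}$$
$$J'_{ef}=\sigma_eZ_{ef}+\sigma_fZ_{fe}^\dagger,\qquad J_{fe}=\sigma_fZ_{ef}+\sigma_eZ_{fe}^\dagger.\tag{2}$$

### 3.3 Reachable vectors

Run the algorithm, negate its rejecting subspace, and run it backwards. This gives
$$2\mathcal P(\theta)-1=\langle\Xi_0,W_{2T}R\cdots W_1RW_0\,\Xi_0\rangle,$$
where $\Xi_0$ is a constant unit vector and the $W_t$ are fixed unitaries. Let $\Psi_t$ be the vector just before the $t$-th call. Let $\Phi_t$ be the adjoint of everything after that call, applied to $\Xi_0$. We call $\Psi_t,\Phi_t,\eta^\dagger\Psi_t,\eta^\dagger\Phi_t$ *reachable*. The next two lemmas also hold with $U$ and $V$ exchanged.

**Lemma 3.4.** *Let $\omega(\ell)=\ell^2/\sqrt{1+\ell^2/D^2}$. Every reachable $\Xi$ satisfies:*

1. *$\sum_{e,f}\|Z_{ef}^\dagger\Xi\|^2\lesssim\tau^2$, and $\|\sum_{h\in P}J_{hh}\Xi\|\lesssim\tau$ for each block $P$.*
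2. *$J_{fe}\Xi=J'_{ef}\Xi$ when $e,f$ lie in the same block.*
3. *$\|\omega(J)\Xi\|_F\lesssim\sqrt D\,\tau$.*

*Proof.* The operators in (1) and (2) annihilate constants and commute with the $W_t$. By equation (1), $Z_{ef}^\dagger$ commutes with $\psi$, and $[Z_{ef}^\dagger,\psi^\dagger]=-u_e^\dagger v_f^\dagger$. So the column of commutators $([Z_{ef}^\dagger,\eta^\dagger])_{e,f}$ has norm at most $\sqrt p$. The commutators of $\sum_{h\in P}J_{hh}$ with $\eta$ and $\eta^\dagger$ also have norm at most $\sqrt p$. Each query therefore adds $O(\sqrt p)$ to the norms in (1). For (2), $J_{fe}-J'_{ef}$ commutes with both $\psi$ and $\psi^\dagger$.

For (3), define
$$n=\operatorname{Tr}J,\quad q=\tfrac1D\operatorname{Tr}\omega(J)^2,\quad\Delta=1+\operatorname{Tr}(z-J)^{-1},\quad\mathcal E=1+n^2+q .$$
It suffices to show that $\|\mathcal E^{1/2}\Xi\|\lesssim\tau$.

*Values on irreducible representations.* Let $\mathcal V_\lambda$ have highest weight $\lambda\in\mathbb Z^D$, and put $\ell_j=\lambda_j-j+1$. On $\mathcal V_\lambda$ we have $n=\sum_j\lambda_j$ and $\operatorname{Tr}J^2=\sum_j\lambda_j(\lambda_j+D+1-2j)$. The matrix $J$ acts as $\ell_j$ on the summand $\mathcal V_{\lambda+e_j}$ of $\mathbb C^D\otimes\mathcal V_\lambda$. By Schur's lemma and Weyl's dimension formula,
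$$\operatorname{Tr}g(J)=\sum_jg(\ell_j)\prod_{k\ne j}\Big(1+\frac1{\ell_j-\ell_k}\Big),\qquad\text{so}\qquad\Delta=\prod_j\Big(1+\frac1{z-\ell_j}\Big).$$
This is the Perelomov–Popov formula [PP68]. Since $\omega(\ell)^2=D^2\ell^2-D^4+D^4/(1+\ell^2/D^2)$, we have
$$q=D\operatorname{Tr}J^2-D^4-D^4\operatorname{Im}\Delta .$$

*Adding one box.* Pass from $\lambda$ to $\lambda+e_j$, and write $\ell=\ell_j$. Then $q$ changes by
$$\delta q=D^2+2D\ell-D^4\operatorname{Im}\frac{\Delta}{(z-\ell)^2-1}.$$
Here $|\Delta|\le2$ and $\Delta=1-i-\operatorname{Tr}G/D^2$. From $G=J+J^2N/z$ we get $|\operatorname{Tr}G|\le|n|+\sqrt q$.

Dropping the $-1$ in the denominator changes $\delta q$ by at most $2$. Replacing $\Delta$ by $1-i$ then changes it by at most $|n|+\sqrt q$. What remains is $D^2k(\ell/D)$, where
$$k(y)=1+2y-\frac{1+2y-y^2}{(1+y^2)^2},\qquad|k(y)|\lesssim\min\{y^2,|y|\}.$$
Consequently $|\delta\mathcal E|\lesssim\omega(\ell)+\mathcal E^{1/2}$.

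The map $|e\rangle\otimes\xi\mapsto u_e\xi$ is an isometric intertwiner, so it sends the summand $\mathcal V_{\lambda+e_j}$ into that isotypic component of $\mathcal H$. Therefore, for every $\xi$,
$$\|[\mathcal E,\psi]\xi\|^2=\sum_e\sigma_e^2\|[\mathcal E,u_e]\xi\|^2\lesssim\tfrac1D\|\omega(J)\xi\|_F^2+\|\mathcal E^{1/2}\xi\|^2\lesssim\|\mathcal E^{1/2}\xi\|^2.\tag{3}$$

*One query.* For a unit vector $\Psi$, put $\xi=\eta^\dagger\Psi$. Let $w,w',y$ be the norms of $\mathcal E^{1/2}\Psi$, $\mathcal E^{1/2}R\Psi$ and $\mathcal E^{1/2}\xi$. Using (3) and $\eta\xi=\Psi-R\Psi$,
$$2y^2=\langle\eta\xi,\mathcal E\eta\xi\rangle-\langle\eta\xi,[\mathcal E,\eta]\xi\rangle\le(w+w')^2+O(y).$$
As $w\ge1$, this gives $y\lesssim w+w'$. Since $\eta^\dagger R=-\eta^\dagger$, we also have
$$w'^2-w^2=-\langle R\Psi,[\mathcal E,\eta]\xi\rangle-\langle[\mathcal E,\eta]\xi,\Psi\rangle=O(\sqrt p\,y).$$
Hence $|w'-w|\lesssim\sqrt p$. Initially $w=1$, so $w,w',y\lesssim\tau$ throughout. ∎

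Write $X\approx Y$ if $\|(X-Y)\Xi\|_F\lesssim\tau/\sqrt D$ for all reachable $\Xi$. We also write this entrywise. The relation is preserved by transposition, restriction of indices, multiplication of entries by bounded scalars, and left multiplication by an operator matrix of norm $O(1)$.

**Lemma 3.5.** *Let $P$ be a block and let $\Xi$ be reachable.*

1. *$G\approx J\approx GN$, and $\|G\Xi\|_F^2=\|G^\dagger\Xi\|_F^2\lesssim D\tau$.*
2. *$G'_{ef}\approx(\sigma_e/\sigma_f)G_{fe}$. For $e,f$ in different blocks, $G'_{ef}\approx\sigma_eZ_{ef}$.*
3. *$\frac1m\sum_{h\in P}G_{eh}G'_{fh}\approx0$.*
4. *$\frac1m\sum_{h\in P}G_{hf}G_{eh}\approx G_{ef}$.*

*Proof.* The matrices $z(G-J)$, $z(GN-G)$ and $G^\dagger G$ are functions of $J$ bounded in modulus by $\omega$. So Lemma 3.4(3) gives (1), where the last claim uses $\langle\Xi,\operatorname{Tr}\omega(J)\,\Xi\rangle\le\sqrt D\|\Xi\|\,\|\omega(J)\Xi\|_F$. Item (2) follows from (1), equation (2), and Lemma 3.4(1,2).

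For (3), primed and unprimed entries commute. Hence
$$\sum_{e,f}\Big\|\sum_{h\in P}G_{eh}G'_{fh}\Xi\Big\|^2=\sum_{h,k\in P}\big\langle\Xi,(G^\dagger G)_{kh}(G'^\dagger G')_{kh}\Xi\big\rangle\le\|G^\dagger G\Xi\|_F\|G'^\dagger G'\Xi\|_F\lesssim D\tau^2 .$$

For (4), Lemma 3.3(3) rewrites the left side as
$$\frac1m\sum_{h\in P}G_{eh}G_{hf}+(GN)_{ef}+\frac{(GN)_{ef}}{mz}\sum_{h\in P}G_{hh}-\frac{N_{ef}}m\sum_{h\in P}(GN)_{hh}.$$
The first term is $\approx0$ by (2) and (3). The second is $\approx G_{ef}$. By (1) and Lemma 3.4(1), both diagonal sums send $\Xi$ to a vector of norm $O(\tau)$. The matrices in front of them have norm $O(1/D)$, so the last two terms are $\approx0$. ∎

### 3.4 The cubic commutator

For operators that add or remove the query register, write $\mathsf X\sim\mathsf Y$ if
$$|\langle\Xi',(\mathsf X-\mathsf Y)\Xi\rangle|\lesssim\tau/\sqrt D$$
for all reachable $\Xi,\Xi'$ in the appropriate spaces. If $X\approx0$, then $\sum_{e,f}u_ev_fX_{ef}\sim0$. For $P\in\{A,B\}$, define
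$$Y_{ab}=\sum_cG_{ac}G'_{bc},\qquad\Gamma_3=\frac1m\sum_{a,b}Z_{ab}Y_{ab},\qquad\mathsf S_P=\sum_{h\in P}\sum_c(u_hv_cZ_{ch}+u_cv_hZ_{hc}).$$

**Lemma 3.6.** *We have $[\Gamma_3,\psi^\dagger]\sim0$ and*
$$(x_A-x_B)[\Gamma_3,\psi]\sim x_A\sigma_B\mathsf S_B-x_B\sigma_A\mathsf S_A .$$

*Proof.* Moving $Z_{ab}$ onto $\Xi'$ and applying Lemma 3.4(1) gives the following rule.

(∗) If the map $\chi\mapsto(X_{ab}\chi)_{a,b}$ has norm $O(\sqrt D)$, then $\frac1m\sum_{a,b}Z_{ab}X_{ab}\sim0$.

**Step 1: The commutator with $\psi^\dagger$.** By equation (1), only $Y_{ab}$ contributes. Lemma 3.3(3) gives
$$[Y_{ab},\psi^\dagger]=-\sum_{c,e}\sigma_e\big(\hat u_aG'_{bc}N_{ec}v_e^\dagger+\hat v_bG_{ac}N'_{ec}u_e^\dagger+\hat u_a\hat v_bN_{ec}N'_{ec}\big).$$
The first family is obtained by applying, in order, $(v_e^\dagger)_e$, $\operatorname{diag}(\sigma)$, $N^{\mathsf T}$, $G'$ and $(\hat u_a)_a$, with restrictions of indices. Its norm is $O(\sqrt D)$. The second family is symmetric to it.

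In the third, each of the $m$ operators $\sum_e\sigma_eN_{ec}N'_{ec}$ has norm at most $\|N^{\mathsf T}\|\,\|N'\|\max_e\sigma_e=O(D^{-1/2})$. So (∗) applies to all three families.

**Step 2: Expanding the commutator with $\psi$.** We have
$$[\Gamma_3,\psi]=\frac1m\sum_{a,b}u_av_bY_{ab}+\frac1m\sum_{a,b}Z_{ab}\big(X^{(1)}_{ab}+X^{(2)}_{ab}+X^{(3)}_{ab}\big),$$
where
$$X^{(1)}_{ab}=\sum_{c,e}\sigma_eN_{ae}\tilde u_cv_eG'_{bc},\qquad X^{(2)}_{ab}=\sum_{c,e}\sigma_eN'_{be}\tilde v_cu_eG_{ac},$$
$$X^{(3)}_{ab}=\Big(\sum_e\sigma_eN_{ae}N'_{be}\Big)\sum_c\tilde u_c\tilde v_c .$$
The first sum is $\sim0$ by Lemma 3.5(3). In $X^{(3)}$, the right factor has norm at most $\sqrt m$. The left factor, as a family in $(a,b)$, is a contraction because $\sum_e\sigma_e^2=1$. So (∗) removes $X^{(3)}$.

**Step 3: An auxiliary operator.** For $P\in\{A,B\}$, put
$$\mathsf V_P(X)=\sum_{h\in P}\sum_{c,e}\frac{\sigma_e}{\sigma_P}N_{he}\tilde u_cv_eX_{hc},\qquad\mathsf V_P=\mathsf V_P(G'),\qquad\mathsf U_P=\sum_{h\in P}\sum_cu_cv_hG'_{hc}.$$
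Lemma 3.3(1) gives $\|\mathsf V_P(X)\Xi\|\lesssim\|X\Xi\|_F$. We claim that
$$\mathsf V_B-\mathsf V_A\sim\mathsf U_B-\mathsf U_A.\tag{4}$$

Since $\tilde u_c-u_c=z^{-1}\sum_ku_kG_{kc}$, Lemma 3.5(3) lets us replace $\tilde u_c$ by $u_c$ in $\mathsf V_P$. As $h\ne c$, Lemma 3.3(3) then gives
$$N_{he}u_c=\delta_{he}u_c+z^{-1}u_cG_{he}+z^{-2}G_{hc}\tilde u_e .$$
The first summand contributes $\mathsf U_P$. For the second, Lemma 3.5(2,4) gives
$$\frac1m\sum_{h\in P}G_{he}G'_{hc}\approx\frac{\sigma_P}{\sigma_C}\cdot\frac1m\sum_{h\in P}G_{he}G_{ch}\approx\frac{\sigma_P}{\sigma_C}G_{ce}.$$
Up to $\sim$, it therefore contributes $\frac mz\sum_{c,e}\frac{\sigma_e}{\sigma_C}u_cv_eG_{ce}$, which does not depend on $P$.

The third summand contributes $z^{-2}\sum_{h,c}G_{hc}\big(\sum_e\frac{\sigma_e}{\sigma_P}\tilde u_ev_e\big)G'_{hc}$. The middle factor has norm $O(\sqrt D)$. So the matrix element is
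$$O\big(D^{-3/2}\|G^\dagger\Xi'\|_F\|G'\Xi\|_F\big)=O(\tau/\sqrt D).\tag{5}$$
This proves (4).

**Step 4: The main terms.** Write $Z_{ab}X^{(1)}_{ab}=X^{(1)}_{ab}Z_{ab}+[Z_{ab},X^{(1)}_{ab}]$. By Lemma 3.5(2,4),
$$\frac1m\sum_bG'_{bc}\,\sigma_AZ_{ab}\approx\frac1m\sum_bG'_{bc}G'_{ab}\approx G'_{ac}.$$
Hence $\frac1m\sum_{a,b}X^{(1)}_{ab}Z_{ab}\sim\mathsf V_A$. For the commutator, Lemma 3.3(2) gives
$$[J'_{ab},v_eG'_{bc}]=\delta_{ae}v_bG'_{bc}-v_eG'_{ac},\qquad[J_{ba},N_{ae}\tilde u_c]=(\delta_{be}N_{aa}-N_{be})\tilde u_c .$$
Summing yields the exact identity
$$\frac1m\sum_{a,b}[Z_{ab},X^{(1)}_{ab}]=\Big(1+\frac1{mz}\sum_aG_{aa}\Big)\sum_{b,c}\tilde u_cv_bG'_{bc}+\frac{x_B\mathsf V_B-x_A\mathsf V_A}{x_A-x_B}.$$
The part containing $\sum_aG_{aa}$ obeys the bound (5). Also $\sum_{b,c}\tilde u_cv_bG'_{bc}\sim\mathsf U_B$ by Lemma 3.5(3). Multiply by $x_A-x_B$, which has modulus at most one, and use (4):
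$$\frac{x_A-x_B}m\sum_{a,b}Z_{ab}X^{(1)}_{ab}\sim(x_A-x_B)\mathsf U_B+x_B(\mathsf V_B-\mathsf V_A)\sim x_A\mathsf U_B-x_B\mathsf U_A .$$
By Lemma 3.5(2), this is
$$\sim x_A\sigma_B\sum_{b,c}u_cv_bZ_{bc}-x_B\sigma_A\sum_{a,c}u_cv_aZ_{ac}.$$

Exchanging $U$ and $V$ sends $Z_{ef}$ to $Z_{fe}$. Exchanging $A$ and $B$ as well fixes $\Gamma_3$ and turns $X^{(1)}$ into $X^{(2)}$. Hence
$$\frac{x_A-x_B}m\sum_{a,b}Z_{ab}X^{(2)}_{ab}\sim x_A\sigma_B\sum_{b,c}u_bv_cZ_{cb}-x_B\sigma_A\sum_{a,c}u_av_cZ_{ca}.$$
Adding the two contributions proves the lemma. ∎

### 3.5 Proof of Lemma 3.2

Define
$$\mathcal C(\mathsf X)=\sqrt p\sum_{t=1}^{2T}\langle\Phi_t,\mathsf X\eta^\dagger\Psi_t\rangle,\qquad\mathcal A(\mathsf X)=\sqrt p\sum_{t=1}^{2T}\langle\eta^\dagger\Phi_t,\mathsf X\Psi_t\rangle .$$
Suppose that an operator $\Gamma$ on $\mathcal H$ and its adjoint both annihilate constants. Then the commutator of $\Gamma$ with the whole circuit has expectation zero in $\Xi_0$. Expanding it call by call gives
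$$\mathcal C([\Gamma,\psi])+\mathcal A([\Gamma,\psi^\dagger])=0.\tag{6}$$
Put
$$F_P=\sigma_P^{-1}\,\mathcal C\Big(\sum_{h\in P}u_hv_h\Big),\qquad s_P=\frac{F_P-F_C}{x_P-x_C}\quad(P=A,B).$$
We apply (6) three times. A dot denotes the derivative in $\theta$.

First take $\Gamma=\sum_e(\dot\sigma_e/\sigma_e)J_{ee}$. This gives $\mathcal C(\dot\psi)=\mathcal A(\dot\psi^\dagger)$. Since $\sum_P\dot x_P=\sum_Px_P\dot x_P=0$,
$$2\mathcal P'=\mathcal C(\dot\psi)+\mathcal A(\dot\psi^\dagger)=\frac1D\sum_P\dot x_PF_P=\frac{\dot x_A(x_A-x_C)}D\,(s_A-s_B).\tag{7}$$

Next take $\Gamma=\sum_{h\in P}\sum_cZ_{hc}Z_{ch}$. It commutes with $\psi^\dagger$, and
$$[\Gamma,\psi]=\mathsf S_P+\sum_{h\in P}\sum_c\frac{\sigma_Pu_cv_c-\sigma_Cu_hv_h}{\sigma_P^2-\sigma_C^2}.$$
Therefore $\mathcal C(\mathsf S_P)=mD\sigma_P\sigma_Cs_P$.

Finally take $\Gamma=\Gamma_3$. Lemma 3.6 gives
$$m\sigma_Cx_Ax_B\,|s_A-s_B|=\big|\mathcal C(x_A\sigma_B\mathsf S_B-x_B\sigma_A\mathsf S_A)\big|\lesssim\frac{\sqrt p\,T\tau}{\sqrt D}.$$
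So $|s_A-s_B|\lesssim\sqrt p\,T\tau/D$. Insert this into (7) and use $|\dot x_A(x_A-x_C)|\le2M^2$. ∎

## 4 Master Theorem for Query Complexity

**Theorem 4.1** (Master theorem). *There is a universal $c_0>0$ with the following property. Let $(\nu_0,\nu_1)$ be a 2-moment matching on $I=[a_0,b_0]$, where $0<a_0<b_0\le3a_0$. Let $\phi:[0,\infty)\to\mathbb R$ be continuous on $I$, and put $\beta=\max\{1,b_0\}$. If $d\ge4\beta$ and $0<\varepsilon\le c_0g_\phi/\beta$, then estimating $\mathcal L_\phi$ to error $\varepsilon$ requires at least*
$$c_0\,\frac{d\sqrt{b_0}}{\beta\,(b_0-a_0)}\sqrt{\frac{g_\phi}\varepsilon}$$
*queries.*

*Moreover, let $m=\lfloor d/(4\beta)\rfloor$ and fix any state $\varsigma$ on $\mathbb C^{d-3m}$. The bound already holds for states $p\rho\oplus(1-p)\varsigma$ such that $dp\rho$ has its spectrum in $I$.*

*Proof.* By Lemma 2.1, some third difference of $\phi$, on an interval $[y,y+3h]\subseteq I$, has modulus $\gtrsim g_\phi$. Write
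$$\varphi(r_1,r_2,r_3)=\sum_j\phi(y+r_jh),\qquad s_\pm=(3\pm\sqrt5)/2 .$$
That third difference equals
$$\big[\varphi(1,1,3)-\varphi(2,s_-,s_+)\big]+\big[\varphi(1,s_-,s_+)-\varphi(0,2,2)\big].$$

Within each bracket, the two triples have the same sum and the same sum of squares. They therefore lie on one circle $\big(r+\frac43\cos(\theta+2\pi j/3)\big)_j$, with $r=5/3$ or $r=4/3$. Both circles stay in $[0,3]^3$.

Choose the bracket of larger modulus. Put $\mu=y+rh$, and use Definition 3.1 with
$$M=\frac{4h}{3\mu},\qquad p=\frac{3m\mu}d\le\frac34 .$$
Here $M\le1/2$, because $3h\le2a_0\le2y$. The numbers $\mu x_P(\theta)$ lie in $I$, and
$$\mathcal L_\phi\big(p\rho_\theta\oplus(1-p)\varsigma\big)=\frac md\sum_P\phi(\mu x_P(\theta))+\text{const}.$$
This quantity differs by at least $c_1g_\phi/\beta$ between two angles, for a universal $c_1>0$.

Cut the arc between these angles into $k=\lfloor c_1g_\phi/(3\beta\varepsilon)\rfloor$ equal pieces. For small $c_0$ we have $k\ge1$. Across one piece, $\mathcal L_\phi$ changes by at least $3\varepsilon$. Thresholding a $T$-query estimator gives a test whose acceptance probability changes by at least $1/3$ across that piece. Lemma 3.2 yields
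$$\sqrt p\,T\,(1+\sqrt p\,T)\gtrsim km^2/M^2\ge1 .$$
It follows that
$$T^2\gtrsim\frac{km^2}{pM^2}=\frac{kmd\mu}{3(\mu M)^2}\gtrsim\frac{d^2\,b_0\,g_\phi}{\beta^2(b_0-a_0)^2\varepsilon}.\qquad∎$$

If $I\subseteq[1/2,3/2]$, then $\beta\asymp b_0\asymp1$ and $b_0-a_0\le2\sup_I|x-1|$. This gives Theorem 1.1.

**Corollary 4.2.** *Suppose that $\phi$ is continuous on $(0,\infty)$ and is not a polynomial of degree at most two there. For $d\ge d_\phi$ and every $0<\varepsilon\le\varepsilon_\phi$, estimating $\mathcal L_\phi$ requires $\Omega_\phi(d/\sqrt\varepsilon)$ queries.*

*Proof.* The intervals $[a,2a]$ overlap, so $E_2(\phi,[a,2a])>0$ for some $a>0$. Apply Lemma 2.1(1) and Theorem 4.1. ∎

## 5 A Matching Estimator

Identify a purification with a matrix $A$ of unit Frobenius norm, so that $\rho=AA^\dagger$. The next lemma is the case of the state-conversion theorem of [Bel15, BY23] that we need. We include its short proof.

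**Lemma 5.1.** *Let $A,B$ range over a finite set of purifications. Suppose that unit vectors $\chi_A$, and vectors $a_A,b_A$ with $\|a_A\|\le L$ and $\|b_A\|\le1$, satisfy*
$$\langle\chi_B,\chi_A\rangle-1=\langle(A-B)\otimes b_B,a_A\rangle+\langle a_B,(B-A)\otimes b_A\rangle.\tag{8}$$
*Then $O(L+1)$ queries prepare $\chi_A$ to within $0.01$.*

*Proof.* Using a flag qubit, adjoin a unit vector $\bot$ orthogonal to all purifications. Two queries implement the reflection $R_A=\mathbb I-(\bot-A)(\bot-A)^\dagger$, and $(R_A-R_B)\bot=A-B$. Put $a'_A=a_A/\sqrt L$, $b'_A=\sqrt L\,\bot\otimes b_A$, and
$$v_A=\tfrac1{\sqrt2}\big[(a'_A+R_Ab'_A)\oplus(b'_A-R_Aa'_A)\big].$$
Then $\|v_A\|^2\le4L$. Expanding and using (8) gives $\langle v_B,(\mathbb I-R_BR_A)v_A\rangle=1-\langle\chi_B,\chi_A\rangle$.

So, for a fixed unit vector $e$, the families $e\oplus R_Av_A$ and $\chi_A\oplus v_A$ have equal Gram matrices. One unitary therefore maps the first family to the second.

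Start from $K^{-1/2}(e^{\oplus K}\oplus v_A)$. Alternate $R_A$ on the last summand with this unitary, converting one copy of $e$ at a time. The result is $K^{-1/2}(\chi_A^{\oplus K}\oplus v_A)$. Omitting $v_A$ from the input and the output causes error at most $4\sqrt{L/K}$. Take $K=O(L+1)$. ∎

Fix $1\le\gamma<2$, and let $\mathrm d\mu(s)=s^{\gamma-3}\mathrm ds$ on $(0,\infty)$. Constants may now depend on $\gamma$. Call a continuous function $\phi$ on $[0,\infty)$ *$\Lambda$-regular* if $\phi''$ is locally Lipschitz on $(0,\infty)$, $\phi''(y)\to0$ as $y\to\infty$, and
$$|\phi'''(y)|\le\Lambda y^{\gamma-3}\quad\text{almost everywhere}.$$
Write $\phi[x,y]$ for the first divided difference.

**Lemma 5.2.** *If $\phi$ is $\Lambda$-regular and $x>0$, then $h=\phi[x,\cdot]$ has a representation*
$$h(y)=h(0)+\int\min\{y,s\}\,\hat h(s)\,\mathrm d\mu(s),\qquad x\|\hat h\|_{L^2(\mu)}^2\lesssim\Lambda^2x^{\gamma-1}.$$

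*Proof.* From $h(y)=\int_0^1\phi'((1-t)x+ty)\,\mathrm dt$ we get $h'(\infty)=0$ and
$$|h''(y)|\le\Lambda\int_0^1t^2((1-t)x+ty)^{\gamma-3}\mathrm dt\lesssim\frac{\Lambda y^{\gamma-2}}{x+y}.$$
For the last step, drop $(1-t)x$ when $y\ge x/2$, and drop $t^2$ otherwise. Take $\hat h(s)=-s^{3-\gamma}h''(s)$. Then $\|\hat h\|^2\lesssim\Lambda^2\int_0^\infty s^{\gamma-1}(x+s)^{-2}\mathrm ds\lesssim\Lambda^2x^{\gamma-2}$. Integrating $h''$ twice gives the representation. ∎

**Theorem 5.3** (Converse). *Let $\phi$ be $\Lambda$-regular with $\Lambda>0$. Suppose it is promised that $\operatorname{tr}(\rho\,\phi'(d\rho)^2)\le\Sigma^2$, with the trace taken over the support of $\rho$. Then $\mathcal L_\phi$ can be estimated to error $\varepsilon$ with*
$$O_\gamma\big(d\sqrt{\Lambda/\varepsilon}+\Sigma/\varepsilon+1\big)$$
*queries.*

*Proof.* It suffices to achieve error $\varepsilon/2$ with probability $0.9$ on every finite set of promised purifications, using only the reflections $R_A$. Indeed, the query bound does not depend on the set, and $R_A$ and $\mathcal L_\phi(AA^\dagger)$ are uniformly continuous in $A$. A sufficiently fine net then handles all inputs.

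**The target states.** Put $n=\Lambda/\varepsilon$, $X_A=dAA^\dagger$ and $\mathcal L_A=\mathcal L_\phi(AA^\dagger)$. The function $g_A(s)=\min\{X_A,s\}$ belongs to the real Hilbert space $L^2(\mu;\mathrm{Herm}_d)$. Let $\mathcal W$ be the standard Gaussian process on this space, extended complex-linearly. Let $\vartheta\sim\mathcal N(0,16/\varepsilon^2)$ be independent of it. For $0\le t\le1$, define
$$\chi_A^t=\exp\big(it^2\vartheta\mathcal L_A+it\sqrt{n/d}\;\mathcal W(g_A)\big).$$
This is a unit vector in $L^2$ of the probability space.

The vector $\chi_A^1$ is a product state whose first factor is a Gaussian wave packet with phase $e^{i\vartheta\mathcal L_A}$. A Fourier measurement of that factor returns a Gaussian with mean $\mathcal L_A$ and standard deviation $\varepsilon/8$. On the finite-dimensional span of the $\chi_A^1$, this measurement is an ordinary POVM. So it remains to verify (8) for $\chi_A=\chi_A^1$.

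**The Gram matrix.** Conditionally on $\vartheta$, we have $\mathbb E[\overline{\chi_B^t}\chi_A^t]=e^{t^2S}$, where
$$S=i\vartheta(\mathcal L_A-\mathcal L_B)-\tfrac n{2d}\|g_A-g_B\|^2 .$$
Let $k_x(y)=\int(\min\{x,s\}-\min\{y,s\})^2\mathrm d\mu(s)$. Then $k_x(x)=k_x'(x)=0$ for $x>0$, and
$$k_x''(y)=\tfrac2{2-\gamma}\,y^{\gamma-2}-2(y-x)_+\,y^{\gamma-3}.$$
So $k_x$ is $O(1)$-regular, uniformly in $x$. Define
$$w_x(y)=i\vartheta\,\phi[x,y]-\frac n2\cdot\frac{k_x(y)}{x-y}.$$
Then $\overline{w_y(x)}=-w_x(y)$ and $w_x(x)=i\vartheta\phi'(x)$. Lemma 5.2 gives
$$x\|\hat w_x\|^2\lesssim(\vartheta^2\Lambda^2+n^2)\,x^{\gamma-1}.\tag{9}$$

Take rank-one spectral decompositions $X_A=\sum_jx_j\Pi_j$ and $X_B=\sum_ly_lQ_l$. Omitting pairs with $x_j=y_l=0$,
$$S=\frac1d\sum_{j,l}(x_j-y_l)\,w_{x_j}(y_l)\operatorname{tr}(\Pi_jQ_l).$$
The identity $AA^\dagger-BB^\dagger=A(A-B)^\dagger+(A-B)B^\dagger$ gives
$$\tfrac1d(x_j-y_l)\operatorname{tr}(\Pi_jQ_l)=\langle A-B,Q_l\Pi_jA\rangle+\langle\Pi_jQ_lB,A-B\rangle .$$
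Therefore
$$S=r(A,B)+\overline{r(B,A)},\qquad r(A,B)=\Big\langle A-B,\sum_{j:x_j>0}w_{x_j}(X_B)\Pi_jA\Big\rangle.\tag{10}$$

**Removing the dependence on $X_B$.** Let $(H_k)$ be an orthonormal basis of $\mathrm{Herm}_d$. For $h$ represented as in Lemma 5.2, put $P(h)=\sum_k\mathcal W(\hat hH_k)H_k$. Then $\mathbb E[P(h)^\dagger P(h)]=d\|\hat h\|^2\mathbb I$. Gaussian integration by parts gives
$$\mathbb E\big[P(h)\overline{\chi_B^t}\chi_A^t\bigm|\vartheta\big]=it\sqrt{n/d}\,\big(h(X_A)-h(X_B)\big)e^{t^2S}.$$
Define
$$a_A^t=2\chi_A^t\sum_{j:x_j>0}\Big(t\,w_{x_j}(x_j)+i\sqrt{d/n}\,P(w_{x_j})\Big)\Pi_jA .$$
This depends only on $A$, and it satisfies
$$\mathbb E\big[\overline{\chi_B^t}\,\langle A-B,a_A^t\rangle\bigm|\vartheta\big]=2t\,e^{t^2S}\,r(A,B).$$
Regard $a_A=(a_A^t)_t$ and $b_A=(\chi_A^t)_t$ as square-integrable functions of $t\in[0,1]$. Since $e^S-1=\int_0^12tSe^{t^2S}\mathrm dt$, equation (10) gives (8).

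**The cost.** We have $\|b_A\|=1$. The summands of $a_A^t$ are orthogonal, because $\Pi_jAA^\dagger\Pi_{j'}=0$ for $j\ne j'$. Also $\frac1d\sum_{j:x_j>0}x_j^{\gamma-1}\le1$ by Jensen's inequality. So (9) gives
$$\|a_A\|^2\lesssim\mathbb E\Big[\vartheta^2\Sigma^2+\frac{d^2}n(\vartheta^2\Lambda^2+n^2)\Big]\lesssim\frac{\Sigma^2}{\varepsilon^2}+\frac{d^2\Lambda}\varepsilon .$$
Lemma 5.1 completes the proof. ∎

Theorem 1.2 follows by taking $\gamma=1$ and applying Corollary 4.2.

## 6 Applications

We always use Theorem 4.1 with $g_\phi=2E_2(\phi,I)$, as Lemma 2.1(1) permits.

### 6.1 The terms proportional to $1/\varepsilon$

These lower bounds are known [CWZ25, Wan26], and we recall a short proof. Consider the spectrum $(1-a,\frac a{d-1},\dots,\frac a{d-1})$ with its canonical purification. Changing $a$ by $\delta\le\frac12\min\{a,1-a\}$ changes a reflection oracle by $O(\delta/\sqrt{\min\{a,1-a\}})$. By the hybrid argument [BBBV97], detecting the change costs $\Omega(\sqrt{\min\{a,1-a\}}/\delta)$ queries.

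For a large constant $K$, each choice below changes the entropy by more than $2\varepsilon$.

| Entropy | $a$ | $\delta$ | Lower bound |
|---|---|---|---|
| von Neumann | $1/2$ | $K\varepsilon/\log d$ | $\log(d)/\varepsilon$ |
| Tsallis, $\alpha<1$ | $1/2$ | $K\varepsilon d^{\alpha-1}$ | $d^{1-\alpha}/\varepsilon$ |
| Tsallis, $\alpha>1$ | $1/2$ | $K\varepsilon$ | $1/\varepsilon$ |
| Rényi, $\alpha<1$ | $d^{1-1/\alpha}$ | $K\varepsilon a$ | $H_\alpha$ |
| Rényi, $\alpha>1$ | $1-d^{1/\alpha-1}$ | $K\varepsilon(1-a)$ | $H_\alpha$ |

### 6.2 Von Neumann entropy estimation

*Proof of Theorem 1.4.* The entropy equals $\mathcal L_\phi+\log d$ for $\phi(x)=-x\log x$. Corollary 4.2 and Section 6.1 give the lower bound.

Since $\phi'''(y)=y^{-2}$, the function is $1$-regular with $\gamma=1$. Moreover, $x(1+\log x)^2$ is bounded on $(0,1]$ and is at most $x(1+\log d)^2$ on $[1,d]$. So Theorem 5.3 applies with $\Sigma=O(\log d)$. ∎

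### 6.3 Rényi and Tsallis entropy estimation

*Proof of Theorems 1.3 and 1.5.* The two entropies are $\frac{\log\operatorname{tr}\rho^\alpha}{1-\alpha}$ and $\frac{\operatorname{tr}\rho^\alpha-1}{1-\alpha}$, and $\operatorname{tr}\rho^\alpha=d^{1-\alpha}\mathcal L_{x^\alpha}(\rho)$.

**Lower bounds for $\alpha>1$, $\alpha\ne2$.** Apply Theorem 4.1 with $I=[1/2,1]$ and $\varsigma$ maximally mixed. The hard states have norm at most $4/d$, so $\mathcal L_{x^\alpha}=\Theta(1)$ on them. A Rényi estimate therefore determines $\mathcal L_{x^\alpha}$ to error $O(\varepsilon)$, which costs $\Omega(d/\sqrt\varepsilon)$.

A Tsallis estimate determines $\mathcal L_{x^\alpha}$ to error $O(\varepsilon d^{\alpha-1})$. When this is below a small constant, the cost is $\Omega(d^{(3-\alpha)/2}/\sqrt\varepsilon)$. For larger $d$, restrict to a subspace of dimension $\Theta(\varepsilon^{-1/(\alpha-1)})$.

**Lower bounds for $\alpha<1$.** Take $I=[b/2,b]$ with $b^\alpha=K\varepsilon d^{\alpha-1}$ for a large constant $K$, and take $\varsigma$ pure. By scaling, $g_\phi\asymp b^\alpha$. The hard states satisfy $1\le\operatorname{tr}\rho^\alpha\le1+K\varepsilon\le2$. So either entropy estimate determines $\mathcal L_{x^\alpha}$ to error $O(\varepsilon d^{\alpha-1})$. Theorem 4.1 gives
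$$\Omega(d/\sqrt b)=\Omega\big(d^{1/2+1/(2\alpha)}/\varepsilon^{1/(2\alpha)}\big).$$

**Upper bounds for $1<\alpha<2$, given a promise.** The function $x^\alpha$ is $O(1)$-regular with $\gamma=\alpha$. If $\mathcal L_{x^\alpha}\le s$, then $\|d\rho\|\le(ds)^{1/\alpha}$, so we may take $\Sigma^2=\alpha^2s(ds)^{1-1/\alpha}$. Error $\delta$ in $\mathcal L_{x^\alpha}$ then costs
$$O\big(d/\sqrt\delta+d^{\frac12-\frac1{2\alpha}}s^{1-\frac1{2\alpha}}/\delta+1\big).\tag{11}$$
The promise always holds for $s=d^{\alpha-1}$. Taking $\delta\asymp\varepsilon d^{\alpha-1}$ gives the Tsallis bound.

**Upper bounds for $\alpha<1$, given a promise.** Suppose that $\operatorname{tr}\rho^\alpha\le s$, and that we want $\operatorname{tr}\rho^\alpha$ to error $\delta$. Put $x_0^\alpha=\delta d^{\alpha-1}/2$ and $\phi(x)=(x+x_0)^\alpha$. Since $|\phi(x)-x^\alpha|\le x_0^\alpha$, it suffices to estimate $\mathcal L_\phi$ to error $x_0^\alpha$.

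This $\phi$ is $O(x_0^{\alpha-1})$-regular with $\gamma=1$. For $\alpha\le1/2$ we may take $\Sigma^2=x_0^{2\alpha-1}$. For $\alpha>1/2$, Jensen's inequality allows $\Sigma^2=(sd^{\alpha-1})^{2-1/\alpha}$. In both cases the cost is
$$O\big(d^{\frac12+\frac1{2\alpha}}\delta^{-\frac1{2\alpha}}+d^{\frac1{2\alpha}-\frac12}s^{1-\frac1{2\alpha}}/\delta+1\big).\tag{12}$$
Taking $s=d^{1-\alpha}$ and $\delta\asymp\varepsilon$ gives the Tsallis bound.

**Removing the promise for Rényi entropy.** Let $S=\mathcal L_{x^\alpha}$ if $\alpha>1$, and $S=\operatorname{tr}\rho^\alpha$ if $\alpha<1$. Then $1\le S\le d^{|1-\alpha|}$, and we need $S$ to relative error $O(\varepsilon)$. Let $Q$ be the bound claimed in Theorem 1.3. By (11) and (12), if $S\le2^j\le2d^{|1-\alpha|}$, then error $\varepsilon2^j$ costs $O(2^{-j/(2\alpha)}Q)$.

Start at $j=\lceil\log_2d^{|1-\alpha|}\rceil$. Estimate $S$ to error $\varepsilon2^j$ with failure probability $2^{-j}/8$, using the median of $O(j+1)$ runs. If the estimate is at least $\frac38\cdot2^j$, or if $j=0$, output it. Otherwise decrease $j$ by one and repeat.

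Assume $\varepsilon\le1/8$. With probability at least $3/4$, no estimate fails. In that event $S\le2^j$ at every stage, and $S\ge2^j/4$ when we stop. So the relative error is at most $4\varepsilon$. The total cost is $O\big(Q\sum_j(j+1)2^{-j/(2\alpha)}\big)=O(Q)$. ∎

### 6.4 Closeness and spectrum estimation

*Proof of Theorem 1.6.* Let $K$ be a large constant. For trace distance, take $\phi(x)=\max\{1-x,0\}$ and $I=[1-K\varepsilon,1+K\varepsilon]$. By scaling, $g_\phi\asymp K\varepsilon$, and Theorem 4.1 gives $\Omega(d/\varepsilon)$. A spectrum estimate determines $\mathrm T(\rho,\mathbb I/d)$ to the same error, so it is at least as costly.

For fidelity, take $\phi(x)=\sqrt x$ and $I=[b/2,b]$ with $b=(K\varepsilon)^2$. Again $g_\phi\asymp K\varepsilon$, and the bound is $\Omega(d/\sqrt b)=\Omega(d/\varepsilon)$. The matching upper bound is (12) with $\alpha=1/2$ and $\delta=\varepsilon\sqrt d$. ∎
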